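\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amssymb,amsthm,amsmath,dsfont}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\End}{\mathrm{End}}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\PPT}{\mathrm{PPT}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\I}{\mathds{1}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
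\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\db}{\bar\partial}
\newcommand{\eps}{\varepsilon}

\begin{document}
\emergencystretch 3em
\title{\bf Robustness exponents for certifying entangled subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $1\le r<n_1\le n_2$ and $K=r(n_1-r)+1$. Derksen, Johnston and Lovitz showed that level $K$ of their hierarchy of eigencomputations detects every subspace of $\complex^{n_1}\otimes\complex^{n_2}$ containing no state of Schmidt rank at most $r$. The number it returns is a lower bound on the geometric measure $E$ of the subspace. We ask how good such a bound can be when $E$ is small. Say that a relaxation \emph{achieves exponent $\gamma$} if it always returns at least a constant times $E^\gamma$. We prove the following:
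\begin{itemize}
\item Level $K$ achieves exponent $K$, with a constant that is inverse polynomial in $n_2$ for fixed $n_1$. For fixed $n_1,r$ with $K\ge3$, no level achieves less than $K-o(1)$ as $n_2\to\infty$.
\item One more level and a single partial transpose constraint achieve exponent $(K+1)/2$.
\item For $K\geq 3$ and in the same limit, no semidefinite relaxation of the states of Schmidt number at most $r$, \emph{of any size}, achieves less than $K/2-o(1)$.
\end{itemize}
For $r=1$ and $n_1=n_2=n\ge3$, our lower bound for all semidefinite relaxations is $(n+1)/4$. Hence for $n\ge4$, no semidefinite relaxation of the separable states approximates the geometric measure of entanglement of subspaces within any constant factor.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Let $\cH=\complex^{n_1}\otimes\complex^{n_2}$, let $1\le r<n_1\le n_2$, and let $\X_r$ be the set of pure states of Schmidt rank at most $r$. For a subspace $\U\subseteq\cH$, write $Q_\U=\I-\Pi_\U$ for the projection onto its orthogonal complement. The \emph{geometric measure} of $\U$ is
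\[
E(\U)=\min_{\psi\psi^*\in\X_r}\norm{Q_\U\psi}^2,
\]
and $\U$ is \emph{$\X_r$-tangled} if $E(\U)>0$. For $r=1$ this is the geometric measure of entanglement of a subspace~\cite{DA19}.

The usual way to bound $E(\U)$ from below is to replace $\X_r$ by a tractable convex set $\cC\supseteq\X_r$ and compute
\[
E_\cC(\U):=\inf_{\rho\in\cC}\tr(Q_\U\rho)\le E(\U).
\]
Derksen, Johnston and Lovitz~\cite{DJL24} use the set $\cT_k$ of one-copy marginals of states on $\cH^{\otimes k}$ that are supported on $\X_r^k:=\spn\{\psi^{\otimes k}:\psi\psi^*\in\X_r\}$. The resulting bound is an eigenvalue:
\begin{equation}\label{eq:Ek}
E_k(\U):=E_{\cT_k}(\U)=\min_{v\in\X_r^k,\ \norm v=1}\norm{(Q_\U\otimes\I^{\otimes k-1})v}^2.
\end{equation}
They show that $E_k(\U)$ increases to $E(\U)$, and that testing whether $E_k(\U)>0$ is the Nullstellensatz hierarchy of~\cite{JLV22}. They also prove~\cite[Theorem 1.10]{DJL24} that
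\[
K:=r(n_1-r)+1
\]
is the first level at which every $\X_r$-tangled subspace is detected.

So one fixed relaxation decides exactly whether $E(\U)$ vanishes. On the other hand, Fawzi~\cite{Faw21} proved that no semidefinite program describes the separable states exactly when $n_1+n_2>5$. Between these two results lies the following question.

\begin{question}
Can finite termination be made quantitative? Does some level of the hierarchy, or some other semidefinite relaxation, determine $E(\U)$ up to a constant factor?
\end{question}

We measure the quality of a relaxation as follows.

\begin{definition}
A \emph{semidefinite relaxation} of $\X_r$ is a set $\cC\supseteq\X_r$ of the form
\begin{equation}\label{eq:shadow}
\cC=\{\rho\in\Herm(\cH):A(\rho,u)\succeq0\text{ for some }u\in\real^a\},
\end{equation}
where $A$ is an affine map into the real symmetric matrices of some finite size. The \emph{robustness exponent} $\gamma(\cC)$ is the infimum of all $\gamma>0$ for which there is a $c>0$ such that $E_\cC(\U)\ge c\,E(\U)^\gamma$ for every subspace $\U\subseteq\cH$. It is $\infty$ if there is no such $\gamma$.
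\end{definition}

Both the size of $A$ and the constant $c$ may depend arbitrarily on the dimensions. A constant factor approximation would have $\gamma(\cC)\le1$. We find that the termination level $K$ also governs the robustness exponent; see Table~\ref{table}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
relaxation & $K\ge3$ and $n_2\to\infty$ & $r=1$ and $n_1=n_2=n\ge3$\\
\hline\hline
any level $k\ge K$ & $K-o(1)\le\gamma\le K$ & $\frac{n+1}2\le\gamma\le n$\\
\hline
any level $k\ge K+1$, with PPT & $\frac K2-o(1)\le\gamma\le\frac{K+1}2$ & $\frac{n+1}4\le\gamma\le\frac{n+1}2$\\
\hline
any semidefinite relaxation & $\frac K2-o(1)\le\gamma$ & $\frac{n+1}4\le\gamma$\\
\hline
\end{tabular}
\caption{Bounds on the robustness exponent. In the middle column $n_1$ and $r$ are fixed, and the $o(1)$ terms do not depend on the level or on the relaxation.}\label{table}
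\end{table}

\subsection{Robust termination}

It is suggested in~\cite[Remark 3.3]{DJL24} to strengthen the hierarchy with positive partial transpose (PPT) constraints. We need only one. Let $\cT_k^\PPT\subseteq\cT_k$ be obtained by requiring that the state on $\cH^{\otimes k}$ stay positive semidefinite when one copy of $\cH$ is transposed, and let $E_k^\PPT$ be the corresponding bound. We prove the following in Section~\ref{sec:upper}.

\begin{theorem}[Robust termination]\label{thm:upper}
There is a constant $c>0$, depending only on $n_1$, such that every subspace $\U\subseteq\cH$ satisfies
\begin{align}
E_K(\U)&\ge c\,\max\big\{n_2^{1-K}E(\U)^K,\ E(\U)^{2K-1}\big\},\label{eq:upper1}\\
E_{K+1}^\PPT(\U)&\ge c\,n_2^{-K-1}E(\U)^{(K+1)/2}.\label{eq:upper2}
\end{align}
In particular, $\gamma(\cT_k)\le K$ for $k\ge K$, and $\gamma(\cT_k^\PPT)\le(K+1)/2$ for $k\ge K+1$.
\end{theorem}

Thus the polynomial time algorithm of~\cite{DJL24} for fixed $n_1$ is also well conditioned: if $E(\U)$ is at least inverse polynomial, then so is the eigenvalue that certifies it.

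Finite termination and the \L{}ojasiewicz inequality show that $\gamma(\cT_K)$ is finite, but not that it is bounded independently of $n_2$. De Finetti theorems, whose optimal rates for $r=1$ are now known~\cite{JWX26,ZB26}, control the \emph{additive} error, and give nothing once $E(\U)$ is below that error. Robust certificates for randomly perturbed subspaces appear in~\cite{B+24}. The closest worst case statement that we know concerns two polynomials in one variable, where~\cite{FHRT23} estimates the solutions of B\'ezout's identity and the inverse of the Sylvester matrix.

Our proof uses H\"ormander's Koszul complex method~\cite{Hor67}. Exponents of the form ``dimension plus one'' are familiar from Skoda's division theorem~\cite{Sko72}, but the dimension of $\X_r$ grows with $n_2$. We work instead on the Grassmannian of $r$-planes in $\complex^{n_1}$, which has dimension $K-1$, and spend one copy of $\cH$ on each step of the division.

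\subsection{Lower bounds for the hierarchy}

The exponent $K$ cannot be lowered. In the standard case $r=1$, where $K=n_1$, we determine the exponent exactly for a range of levels.

\begin{theorem}\label{thm:exact}
If $r=1$ and $n_1\le k<n_2$, then $\gamma(\cT_k)=n_1$.
\end{theorem}

For general $r$ we construct one family of subspaces that is hard for all levels at once. When $K\ge3$, call an integer $m\ge2$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\text{(A)}\quad n_2\ge r\,m^{K-1},\qquad\text{or}\qquad\text{(B)}\quad r=1\ \text{ and }\ n_2\ge\binom{n_1+m-2}{m-1}.
\end{equation}
Every $m\ge2$ is admissible once $n_2$ is large. For $r=1$ and $n_1\ge3$, the value $m=2$ is always admissible.

\begin{theorem}[Lower bound for every level]\label{thm:levels}
If $K\ge3$ and $m$ is admissible, then $\gamma(\cT_k)\ge K-\frac{K-1}m$ for every $k$.
\end{theorem}

So when $n_2$ is large, running the hierarchy past its termination level hardly changes the exponent, however far one goes. Both theorems are proven in Section~\ref{sec:lower}.

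\subsection{Lower bounds for all semidefinite relaxations}

Our main result is that the improvement gained from one PPT constraint is essentially the last one available (see Section~\ref{sec:sdp}).

\begin{theorem}[Lower bound for every relaxation]\label{thm:sdp}
If $K\ge3$ and $m$ is admissible, then every semidefinite relaxation $\cC$ of $\X_r$ satisfies
\[
\gamma(\cC)\ge\frac K2-\frac{K-1}{2m}.
\]
\end{theorem}

For $K\ge3$ and $n_2\to\infty$, the exponent of $\cT_{K+1}^\PPT$ is therefore within $\frac12+o(1)$ of the best possible. We do not close this gap, or the factor two gaps in the last column of Table~\ref{table}. Taking $r=1$ and $m=2$ gives:

\begin{cor}\label{cor:sep}
Let $n\ge4$. Every semidefinite relaxation $\cC$ of the separable states on $\complex^n\otimes\complex^n$ has $\gamma(\cC)\ge(n+1)/4>1$. In particular, for every $\eps>0$ there is an entangled subspace $\U$ with $E_\cC(\U)\le\eps E(\U)$.
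\end{cor}

For $n\ge4$ this strengthens the theorem of~\cite{Faw21} from exact representation to approximation within any factor, using only projections as observables. The lower bounds of~\cite{HNW19,GHR26} are of a different kind: they show that accurate relaxations must be large as the dimension grows. Theorem~\ref{thm:sdp} holds in fixed dimensions and for every size. As in those works, the feasible region may not depend on the objective. The theorem therefore does not apply to programs such as that of~\cite{HNW17}, whose constraints are built from the input.

The proof combines two known ideas. Following Scheiderer~\cite{Sch18} and Fawzi~\cite{Faw21}, we rescale around a point where the semidefinite lift is smooth. At that point we place a small copy of Grigoriev's knapsack pseudo-distribution~\cite{Gri01}, which is also used in~\cite{GHR26}. The new steps are to show that this pseudo-distribution is feasible for \emph{every} relaxation up to a high power of the scale, and to realize the knapsack equations by a subspace whose geometric measure is a low power of the scale.

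\section{Background and notation}\label{sec:background}

Write $V=\complex^{n_1}$, $W=\complex^{n_2}$, $N=n_1n_2$ and $d=K-1$. We identify $\cH=V\otimes W$ with the $n_1\times n_2$ matrices, so that Schmidt rank is matrix rank. For operators, $\norm\cdot$ is the operator norm and $\norm\cdot_2$ is the Hilbert--Schmidt norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $Y$ be the Grassmannian of $r$-planes in $V$, a compact complex manifold of dimension $d$. Let $\cS\subseteq Y\times V$ be its tautological bundle, and let $\cE=\cS\otimes W\subseteq Y\times\cH$. The union of the fibers of $\cE$ is the set of vectors of Schmidt rank at most $r$. All bundles carry the metrics induced from $V$ and $W$. On $Y$ we use the K\"ahler form $\omega=i\partial\db\log\det(F_0^*F_0)$, where $F_0$ is any local holomorphic frame of $\cS$, written as an $n_1\times r$ matrix.

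We use two standard facts. The first is a special case of Bott's theorem~\cite[Chapter 4]{Wey03}, combined with the Hodge theorem~\cite{GH78}.

\begin{fact}\label{fact:bott}
For each $j\ge0$, the restriction map $(V^*)^{\otimes j}\to H^0(Y,(\cS^*)^{\otimes j})$ is onto, and $H^q(Y,(\cS^*)^{\otimes j})=0$ for $q\ge1$. Consequently, for $q\ge1$ there is an $L^2$-bounded linear operator $G$ from smooth $(\cS^*)^{\otimes j}$-valued $(0,q)$-forms to smooth $(0,q-1)$-forms such that $\db G\alpha=\alpha$ whenever $\db\alpha=0$.
\end{fact}

\begin{fact}[See {\cite[Theorems 4 and 6]{Faw21}}]\label{fact:semialg}
A linear map restricted to a semialgebraic set has a semialgebraic right inverse on its image. A semialgebraic function on $\real^d$ is $C^\infty$ outside the zero set of some nonzero polynomial.
\end{fact}

\section{Robust termination}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. Constants depend only on $n_1$. Fix $\U$, and put $Q=Q_\U$ and $\delta=E(\U)^{1/2}$. We may assume that $0<\delta\le1$.

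The goal is to recover $\psi^{\otimes K}$ from $Q\psi\otimes\psi^{\otimes K-1}$ by a linear map of controlled norm. This is easy on a single fiber of $\cE$. The work is in finding one map that serves all fibers.

\subsection{A fiberwise inverse}

The holomorphic bundle map $M=Q|_\cE:\cE\to Y\times\cH$ is bounded below by $\delta$. Let
\[
L=(M^*M)^{-1}M^*,\qquad P=ML.
\]
Then $L$ is smooth, $LM=\I$, $\norm L\le1/\delta$, and $P$ is the orthogonal projection onto the image of $M$. Since $\db P=M\db L$, we have $\db L=L\,\db P$.

Given local holomorphic coordinates $z_1,\dots,z_d$, write $P_a=\partial P/\partial\bar z_a$. Call the coordinates \emph{adapted} at a point if, at that point, $\omega=i\sum_a dz_a\wedge d\bar z_a$ and the $P_a$ are pairwise Hilbert--Schmidt orthogonal. Such coordinates exist by the spectral theorem. Let $e_q$ denote the $q$-th elementary symmetric polynomial.

\begin{lemma}\label{lem:curv}
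In adapted coordinates $\norm{P_a}\le C/\delta$. For $0\le q\le d$, the quantity $e_q(\norm{P_1}_2^2,\dots,\norm{P_d}_2^2)$ is a well-defined smooth function on $Y$, and its average is $\binom dq n_2^q$.
\end{lemma}

The point is that this average does not depend on $\delta$.

\begin{proof}
Put $F=Q(F_0\otimes\I_W)$, so that $P=F(F^*F)^{-1}F^*$. Differentiating gives
\begin{equation}\label{eq:Pa}
P_a^*=(\I-P)\,\frac{\partial F}{\partial z_a}\,(F^*F)^{-1}F^*.
\end{equation}
By the unitary symmetry of $Y$, we can choose $F_0$ to be an isometry at the given point, with first derivatives bounded by $C$. There $\norm{(F^*F)^{-1}F^*}\le1/\delta$, which proves the first claim.

Next let $\theta=i\partial\db\log\det(F^*F)$. Differentiating twice and using~\eqref{eq:Pa}, we get
\[
\theta=i\sum_{a,b}\tr(P_a^*P_b)\,dz_a\wedge d\bar z_b.
\]
Hence $\binom dq\,\theta^q\wedge\omega^{d-q}=e_q(\norm{P_1}_2^2,\dots,\norm{P_d}_2^2)\,\omega^d$ in adapted coordinates. The positive function $\det(F^*F)/\det(F_0^*F_0)^{n_2}$ does not depend on the frame, so it is defined on all of $Y$. Therefore $\theta-n_2\omega$ is exact, and Stokes' theorem gives $\int_Y\theta^q\wedge\omega^{d-q}=n_2^q\int_Y\omega^d$.
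\end{proof}

\subsection{A global inverse}

We allow a perturbation $B$ of $Q$, because we will differentiate with respect to $B$ to prove~\eqref{eq:upper2}. Let
\[
\Theta=\delta^{-K}\min\{\sqrt{n_2},\,1/\delta\}^{K-1}.
\]

\begin{prop}\label{prop:division}
There is a holomorphic map $B\mapsto\cL_B\in\End(\cH^{\otimes K})$, defined for $B\in\End(\cH)$ with $\norm B<\delta/2$, such that $\norm{\cL_B}\le C\Theta$ and
\begin{equation}\label{eq:division}
\cL_B\big((Q+B)\psi\otimes\psi^{\otimes K-1}\big)=\psi^{\otimes K}
\end{equation}
for every $\psi$ of Schmidt rank at most $r$.
\end{prop}

\begin{proof}
Let $M_B=(Q+B)|_\cE$ and $L_B=(\I+LB|_\cE)^{-1}L$. Then $\norm{L_B}\le2/\delta$ and $L_BM_B=\I$, so also $(\db L_B)M_B=0$. Differentiating $(\I+LB|_\cE)L_B=L$ gives
\begin{equation}\label{eq:dLB}
\db L_B=L_B\,(\db P)\,(\I-BL_B),\qquad\text{where }\norm{\I-BL_B}\le2.
\end{equation}

For $J\subseteq[K]$, let $\cF_J$ be the dual of the $K$-fold tensor product whose $i$-th factor is $\cH$ for $i\in J$ and $\cE$ for $i\notin J$. This bundle is $(\cS^*)^{\otimes K-|J|}$ tensored with a fixed Hilbert space. So Fact~\ref{fact:bott} provides an operator $G$ for $\cF_J$, as well as a linear right inverse of the restriction $(\cH^*)^{\otimes K}\to H^0(Y,\cF_J)$. Both have norm at most $C$, because tensoring with an identity does not change norms.

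Define a holomorphic endomorphism $\kappa$ of $\bigoplus_J\cF_J$ as follows. On $\cF_J$ with $J=\{i_1<\dots<i_j\}$, it is the sum over $a$ of $(-1)^{a-1}$ times precomposition with $M_B$ in slot $i_a$; the $a$-th term lies in $\cF_{J\setminus\{i_a\}}$. Then $\kappa^2=0$ and $\norm\kappa\le C$. We let $\kappa$ act on the coefficients of forms, so that it commutes with $\db$.

Fix $f\in(\cH^*)^{\otimes K}$. For $1\le j\le K$, define an $\cF_{[j]}$-valued $(0,j-1)$-form by
\[
\alpha_j=f\circ\big((\db L_B)^{\otimes j-1}\otimes L_B\otimes\I_\cE^{\otimes K-j}\big),
\]
where the form parts are multiplied by the wedge product. In adapted coordinates, \eqref{eq:dLB} gives the pointwise bound
\[
|\alpha_j|^2\le C\delta^{-2j}\,e_{j-1}(\norm{P_1}^2,\dots,\norm{P_d}^2)\,\norm f^2.
\]
The two parts of Lemma~\ref{lem:curv} now yield $\norm{\alpha_j}_{L^2}\le C\Theta\norm f$.

We have $\kappa\alpha_1=f|_{\cE^{\otimes K}}$. Since $(\db L_B)M_B=0$, only slot $j+1$ contributes to $\kappa\alpha_{j+1}$, and so
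\[
\kappa\alpha_{j+1}=(-1)^jf\circ\big((\db L_B)^{\otimes j}\otimes\I_\cE^{\otimes K-j}\big)=-\db\alpha_j\qquad(1\le j<K).
\]
Moreover $\db\alpha_K=0$, because it is a $(0,K)$-form and $K>\dim Y$.

Set $\beta_K=\alpha_K$, and $\beta_j=\alpha_j+\kappa G\beta_{j+1}$ for $j=K-1,\dots,1$. Then $\kappa\beta_j=\kappa\alpha_j$. If $\db\beta_{j+1}=0$, then
\[
\db\beta_j=-\kappa\alpha_{j+1}+\kappa\beta_{j+1}=0.
\]
By descending induction, $\beta_1$ is a holomorphic section of $\bigoplus_i\cF_{\{i\}}$. It satisfies $\kappa\beta_1=f|_{\cE^{\otimes K}}$ and $\norm{\beta_1}_{L^2}\le C\Theta\norm f$.

Lift the components of $\beta_1$ to $h_1,\dots,h_K\in(\cH^*)^{\otimes K}$ with the right inverses chosen above. For $\psi$ in any fiber of $\cE$,
\[
f(\psi^{\otimes K})=\sum_{i=1}^Kh_i\big(\psi^{\otimes i-1}\otimes(Q+B)\psi\otimes\psi^{\otimes K-i}\big)=h\big((Q+B)\psi\otimes\psi^{\otimes K-1}\big),
\]
where $h$ is obtained by swapping slots $1$ and $i$ in $h_i$ and summing. The map $f\mapsto h$ is linear and has norm at most $C\Theta$. It is holomorphic in $B$, because $\kappa$ and the $\alpha_j$ are, while $G$ and the lifts do not depend on $B$. Let $\cL_B$ be its transpose.
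\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By~\eqref{eq:division} and linearity, every $v\in\X_r^K$ satisfies $v=\cL_0(Q\otimes\I^{\otimes K-1})v$. So $E_K(\U)\ge c\,\Theta^{-2}$ by~\eqref{eq:Ek}, which is~\eqref{eq:upper1}.

For~\eqref{eq:upper2}, let $B\mapsto\cL'(B)$ be the derivative of $\cL$ at $0$. It is complex linear, and Cauchy's estimate gives $\norm{\cL'(B)}\le C\Theta\norm B/\delta$. Differentiating~\eqref{eq:division}, we obtain
\[
\cL_0(B\psi\otimes\psi^{\otimes K-1})=-\cL'(B)(Q\psi\otimes\psi^{\otimes K-1}).
\]
Let $\phi_1,\dots,\phi_N$ be an orthonormal basis of $\cH$. For $B=(Q\psi)\phi_j^*$, the left side equals $(\phi_j^*\psi)\,\psi^{\otimes K}$. Therefore
\begin{equation}\label{eq:second}
\psi^{\otimes K+1}=\cM(Q\psi\otimes Q\psi\otimes\psi^{\otimes K-1}),\qquad\text{where}\quad\cM(a\otimes w):=-\sum_j\phi_j\otimes\cL'(a\phi_j^*)w
\end{equation}
for $a\in\cH$ and $w\in\cH^{\otimes K}$. The operator $\cM$ consists of $N^2$ square blocks of size $N^K$, each of norm at most $C\Theta/\delta$. Hence
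\[
\norm\cM_2\le CN^{1+K/2}\Theta/\delta\le Cn_2^{K+1}\delta^{-K-1}.
\]

Let $\sigma$ be a state supported on $\X_r^{K+1}$ with one-copy marginal $\rho$, and suppose that its partial transpose $\tilde\sigma$ on the second copy is positive semidefinite. Write $Q_i$ for $Q$ acting on copy $i$. Partial transposition preserves the Hilbert--Schmidt norm, so
\[
\norm{Q_1Q_2\sigma}_2=\norm{Q_1\tilde\sigma Q_2^{\mathsf T}}_2\le\norm{Q_1\tilde\sigma^{1/2}}_2\,\norm{\tilde\sigma^{1/2}Q_2^{\mathsf T}}_2=\tr(Q\rho).
\]
By~\eqref{eq:second} we have $\sigma=\cM Q_1Q_2\sigma$. Taking traces gives $1\le\norm\cM_2\tr(Q\rho)$, which proves~\eqref{eq:upper2}. The statements about higher levels follow because both hierarchies are nested.
\end{proof}

\section{Lower bounds for the hierarchy}\label{sec:lower}

In this section we construct weakly entangled subspaces $\U_t$, depending on a parameter $t\to0^+$, and use them to prove Theorems~\ref{thm:exact} and~\ref{thm:levels}. From now on, constants may depend on everything except $t$. We write $Q_t=Q_{\U_t}$.

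\subsection{Product states}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, identify $V$ with the polynomials in $s$ of degree less than $n_1$, and $W$ with the polynomials in $u$ of degree less than $n_2$. Let $\Phi$ be the map that sets $u=s$, from $V\otimes W$ onto the polynomials of degree less than $n_1+n_2-1$. It kills no nonzero product vector, so $\norm{\Phi(a\otimes b)}\ge c\norm a\norm b$. Since $k<n_2$, we may define
\[
w=\prod_{i=1}^k\prod_{j=1}^{n_1-1}(s_i-u_j)\in S^k(V)\otimes S^{n_1-1}(W).
\]
Applying $\Phi$ to one copy of $V$ and one copy of $W$ annihilates $w$.

Choose a nonzero $\eta\in W^*$ such that $(\I\otimes\eta^{\otimes n_1-1})w\ne0$ and $\Phi$ is still onto when restricted to $V\otimes\ker\eta$. Both conditions are Zariski open. The first can be met because $w$ is nonzero and symmetric in the $u_j$. The second is met by the coefficient of $u^1$, as $n_2\ge3$. So a generic $\eta$ meets both.

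Let $b_1,\dots,b_{n_2-1}$ be a basis of $\ker\eta$, and let $\eta(b_0)=1$. Let $T_t\in\End(W)$ multiply $b_0$ by $t$ and fix $\ker\eta$. Put $\Phi_t=\Phi\circ(\I\otimes T_t)$ and $\U_t=\ker\Phi_t$. Since $\Phi_0$ is onto, for small $t$ we have
\[
c\,Q_t\preceq\Phi_t^*\Phi_t\preceq C\,Q_t.
\]
It follows that $ct^2\le E(\U_t)\le Ct^2$, where the upper bound comes from vectors $a\otimes b_0$.

We define $v_t\in S^k(V)\otimes S^k(W)=\X_1^k$ through its coefficients in $S^k(V)$ with respect to the basis $b_{i_1}\otimes\dots\otimes b_{i_k}$. Suppose that exactly $j$ of the indices are nonzero. If $j\le n_1-1$, the coefficient is $t^j$ times the coefficient of $w$ that has the same nonzero indices and all remaining indices zero. Otherwise it is zero. By the choice of $\eta$, the limit $v_0$ is nonzero.

Now apply $\Phi_t$ to the first copy of $\cH$, and fix $i_2,\dots,i_k$, of which $j$ are nonzero. If $j\le n_1-2$, the result is $t^{j+1}$ times $\Phi$ applied to a slice of $w$, which is zero. If $j=n_1-1$, only $i_1=0$ contributes, and the result is $O(t^{n_1})$. If $j\ge n_1$, it is zero. By~\eqref{eq:Ek}, $E_k(\U_t)=O(t^{2n_1})=O(E(\U_t)^{n_1})$.
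\end{proof}

\subsection{A signed measure on a grid}

From now on $K\ge3$ and $m$ is admissible. Put
\[
D=K(m-1),\qquad\Gamma=\{0,1,\dots,m-1\}^d,\qquad p(s)=s(s-1)\cdots(s-m+1).
\]
Note that $(D+1)/m=K-(K-1)/m\ge2$. Given $\tau\in\real$ and $y\in\complex^d$, we write
\[
y_K:=\tau-y_1-\dots-y_d.
\]
If $\tau$ is not an integer, then the equations $p(y_1)=\dots=p(y_K)=0$ have no solution. The next lemma gives a signed measure that imitates a distribution on solutions. The underlying functional, and its positivity up to half the degree, are due to Grigoriev~\cite{Gri01}. We include a short argument because we need a version for arbitrary smooth functions.

\begin{lemma}\label{lem:knapsack}
There are a non-integer $\tau$ and real weights $(\mu_y)_{y\in\Gamma}$ with sum one, such that:
\begin{enumerate}
\item $\sum_y\mu_y\,p(y_K)\,q(y)=0$ for every polynomial $q$ of degree at most $D-m$.
\item If $R$ is a real matrix-valued function that is smooth near $0\in\real^d$, then for some $C$ and all small $t>0$,
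\[
\sum_y\mu_y\,R(ty)^{\mathsf T}R(ty)\succeq-Ct^{D+1}\I.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We start with real functions on $\{0,1\}^D$. Write $z_S=\prod_{i\in S}z_i$ and $s=\sum_iz_i$. Let $\cP_j$ be the span of the $z_S$ with $|S|\le j$, with $\cP_{-1}=0$, and let $\ell=\lfloor D/2\rfloor$. Define a linear functional by
\[
\Lambda(z_S)=\binom\tau{|S|}\Big/\binom D{|S|}.
\]
From the identity $(s-\tau)z_S=(|S|-\tau)z_S+\sum_{i\notin S}z_{S\cup\{i\}}$ we obtain
\begin{equation}\label{eq:ideal}
\Lambda\big((s-\tau)\cP_{D-1}\big)=0.
\end{equation}
The map $U:z_S\mapsto\sum_{i\notin S}z_{S\cup\{i\}}$ satisfies $U^{\mathsf T}U-UU^{\mathsf T}=(D-2j)\I$ on the monomials of degree $j$, so it is injective there when $j<D/2$. Hence multiplication by $s-\tau$ raises the degree of every nonzero element of $\cP_{\ell-1}$ by exactly one.

Consider the bilinear form $\Lambda(fg)$ on $\cP_\ell$. For $\tau=\ell$, the functional $\Lambda$ is the average over $\{s=\ell\}$, so the form is positive definite on the span of the $z_S$ with $|S|=\ell$. Fix a non-integer $\tau$ so close to $\ell$ that this remains true. By~\eqref{eq:ideal}, the radical of the form contains $(s-\tau)\cP_{\ell-1}$, which has the complementary dimension. So the form is positive semidefinite on $\cP_\ell$, and its radical is exactly $(s-\tau)\cP_{\ell-1}$. For $j\le\ell$, the radical therefore meets $\cP_j$ in $(s-\tau)\cP_{j-1}$.

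Next we construct a linear map $\pi:\cP_D\to\cP_\ell$ with
\begin{equation}\label{eq:pi}
\Lambda(fg)=\Lambda(\pi f\cdot\pi g)\qquad\text{whenever }f\in\cP_i,\ g\in\cP_j,\ i+j\le D.
\end{equation}
For $|S|\le\ell$, put $\pi z_S=z_S$. For $|S|>\ell$, let $j=D-|S|\le\ell$. By~\eqref{eq:ideal}, the functional $g\mapsto\Lambda(z_Sg)$ on $\cP_j$ vanishes on $(s-\tau)\cP_{j-1}$. So it equals $g\mapsto\Lambda(\pi z_S\cdot g)$ for some $\pi z_S\in\cP_j$. If $|S|+|S'|\le D$, then one of the two sets has size at most $\ell$, and~\eqref{eq:pi} follows.

Split the $D$ variables into $K$ groups of size $m-1$, with sums $s_1,\dots,s_K$. Let $\mu_y$ be the value of $\Lambda$ on the indicator function of $\{(s_1,\dots,s_d)=y\}$. These weights sum to $\Lambda(1)=1$. Since $p(s_K)=0$,
\[
p(\tau-s_1-\dots-s_d)=p\big(s_K-(s-\tau)\big)\in(s-\tau)\cP_{m-1}.
\]
Together with~\eqref{eq:ideal}, this proves the first statement.

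For the second, let $a$ be a real unit vector and let $f$ be an entry of $Ra$. By Taylor's theorem, $f(ts_1,\dots,ts_d)=\sum_{j=0}^Dt^jf_j+O(t^{D+1})$ with $f_j\in\cP_j$, and all bounds are uniform in $a$. By~\eqref{eq:pi},
\[
\sum_y\mu_yf(ty)^2=\sum_{i+j\le D}t^{i+j}\Lambda(f_if_j)+O(t^{D+1})=\Lambda\Big(\big(\textstyle\sum_{j=0}^Dt^j\pi f_j\big)^2\Big)+O(t^{D+1}).
\]
The first term on the right is nonnegative. Summing over the entries of $Ra$ completes the proof.
\end{proof}

\subsection{Knapsack subspaces}

Fix $\tau$ and $\mu$ as in Lemma~\ref{lem:knapsack}. We choose a set $\cW$ of monomials in $x_1,\dots,x_d$ according to the case of~\eqref{eq:admissible}. In case (A), take the monomials in which every exponent is less than $m$. In case (B), take those of total degree less than $m$. Either way, $r|\cW|\le n_2$, the set $\cW$ is closed under taking divisors, and it contains all monomials of degree less than $m$.

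Arrange $x\in\complex^d$ as an $(n_1-r)\times r$ matrix. Let $\psi(x)\in\cH$ be the matrix formed by the blocks
\[
w(x)\begin{pmatrix}\I_r\\ x\end{pmatrix},\qquad w\in\cW,
\]
placed side by side and padded with zero columns. It has rank $r$ and norm at least one. Every monomial of degree at most $m$ is one of its entries.

Fix a center $x^0\in\real^d$, and define
\[
g_i(x)=t^mp(y_i)\quad(1\le i\le K),\qquad\text{where }y=(x-x^0)/t.
\]
These are polynomials of degree $m$ in $x$ whose coefficients stay bounded as $t\to0$. For $i\le d$, the polynomial $g_i$ is monic in $x_i$ and vanishes on the grid $x^0+t\Gamma$. By a \emph{grid functional} we mean a complex linear combination $\lambda$ of evaluations at the points of this grid. Define
\[
\U_t=\{\lambda(\psi):\lambda\text{ is a grid functional with }\lambda(g_K)=0\}\subseteq\cH.
\]

\begin{lemma}\label{lem:subspace}
For all small $t>0$:
\begin{enumerate}
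\item There is a vector $b_t$ with $\norm{b_t}\le C$ such that $Q_t\psi(x^0+ty)=t^mp(y_K)\,b_t$ for all $y\in\Gamma$.
\item $c\,t^{2m}\le E(\U_t)\le C\,t^{2m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $d\ge2$, we can form the grid functional that takes the divided difference of order $m-1$ in $x_1$, of order one in $x_2$, and of order zero in the other variables. It stays bounded on each fixed polynomial as $t\to0$. On $g_K$ it returns the coefficient of $x_1^{m-1}x_2$, which is $(-1)^mm$. After rescaling, we have a grid functional $\lambda_t$ with $\lambda_t(g_K)=1$ and $\norm{\lambda_t(\psi)}\le C$. For each grid point $x$, the vector $\psi(x)-g_K(x)\lambda_t(\psi)$ lies in $\U_t$. This proves the first statement with $b_t=Q_t\lambda_t(\psi)$, and hence the upper bound in the second.

For the lower bound, put $\eps=E(\U_t)^{1/2}=O(t^m)$. Projecting an optimal state onto $\U_t$ gives a vector $v=\lambda(\psi)$, with $1/2\le\norm v\le1$, that is within $\eps$ of a unit vector of rank at most $r$. Here $\lambda$ is a grid functional with $\lambda(g_K)=0$. All minors of $v$ of order $r+1$ are $O(\eps)$.

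We first claim that
\begin{equation}\label{eq:pivot}
\max_{w\in\cW}|\lambda(w)|\ge c.
\end{equation}
In case (A), dividing an entry of $\psi$ by $g_1,\dots,g_d$ leaves a combination of monomials in $\cW$ with bounded coefficients. This does not change its value under $\lambda$, so~\eqref{eq:pivot} follows from $\norm v\ge1/2$.

In case (B), suppose that~\eqref{eq:pivot} fails. Along some sequence $t\to0$, the vectors $v$ then converge to a rank one matrix $\lambda_0(\psi)$, where $\lambda_0$ is a functional on polynomials of degree at most $m$ that vanishes in degrees below $m$. On forms of degree $m$, it is a nonzero symmetric tensor with a flattening of rank one. So it equals $\xi^{\otimes m}$ for some nonzero $\xi\in\complex^d$. But $\lambda(g_i)=0$ implies $\xi_i^m=\lambda_0(x_i^m)=0$ for all $i\le d$. This contradiction proves~\eqref{eq:pivot}.

Let $w_0$ attain the maximum in~\eqref{eq:pivot}, and put $\xi_j=\lambda(x_jw_0)/\lambda(w_0)$. Then $\xi\in\complex^d$ is bounded. Suppose that $x_j$ is the $(i,a)$ entry of the matrix $x$, and let $w\in\cW\setminus\{w_0\}$. Take the minor of $v$ that uses rows $1,\dots,r,r+i$, the $r$ columns of block $w_0$, and column $a$ of block $w$. Up to sign it equals $\lambda(w_0)^r\big(\lambda(x_jw)-\xi_j\lambda(w)\big)$. Therefore
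\[
\lambda(x_jw)=\xi_j\lambda(w)+O(\eps)\qquad\text{for all }j\le d\text{ and }w\in\cW,
\]
the case $w=w_0$ being the definition of $\xi$. By induction on the degree, $\lambda(q)=\lambda(1)q(\xi)+O(\eps)$ for every entry $q$ of $\psi$. Taking $q=w_0$ shows that $|\lambda(1)|\ge c$. Each $g_i$ is a bounded combination of entries of $\psi$ and satisfies $\lambda(g_i)=0$. Hence
\[
g_i(\xi)=O(\eps)\qquad(1\le i\le K).
\]

Finally, put $y=(\xi-x^0)/t$. Since $y_1+\dots+y_K=\tau$, some $y_i$ is at distance at least $\operatorname{dist}(\tau,\mathbb Z)/K$ from $\mathbb Z$. For this $i$ we have $|g_i(\xi)|\ge ct^m$. So $\eps\ge ct^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
Take $x^0=0$, and let $v_t=\sum_y\mu_y\,\psi(ty)^{\otimes k}\in\X_r^k$. As $t\to0$, this vector tends to $\psi(0)^{\otimes k}\ne0$. By Lemma~\ref{lem:subspace},
\[
(Q_t\otimes\I^{\otimes k-1})v_t=t^m\,b_t\otimes\sum_y\mu_y\,p(y_K)\,\psi(ty)^{\otimes k-1}.
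\]
Expand the sum in powers of $t$. The terms of order at most $D-m$ vanish by Lemma~\ref{lem:knapsack}, so the whole expression is $O(t^{D+1})$. Thus $E_k(\U_t)=O(t^{2(D+1)})$, while $E(\U_t)\ge ct^{2m}$. It follows that $\gamma(\cT_k)\ge(D+1)/m$.
\end{proof}

\section{Lower bounds for all semidefinite relaxations}\label{sec:sdp}

In this section we prove Theorem~\ref{thm:sdp}. We use the same subspaces, centered at a point chosen according to the relaxation. The weights $\mu_y$ are now applied to density operators instead of vectors, which accounts for the factor of two between Theorems~\ref{thm:levels} and~\ref{thm:sdp}.

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Let $\cC$ be as in~\eqref{eq:shadow}. For $x\in\real^d$, let
\[
\rho(x)=\psi(x)\psi(x)^*/\norm{\psi(x)}^2\in\X_r\subseteq\cC.
\]
By Fact~\ref{fact:semialg}, applied to the projection of $\{(x,u):A(\rho(x),u)\succeq0\}$ onto $x$, there is a semialgebraic function $u(x)$ with $A(\rho(x),u(x))\succeq0$. The positive semidefinite square root $R(x)$ of this matrix is also semialgebraic. Choose a closed ball of positive radius on a neighborhood of which $u$ and $R$ are smooth. Let $x^0$ be its center, and define $\U_t$ with this center.

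For $t$ so small that the grid lies in the ball, put
\[
\rho_t=\sum_y\mu_y\,\rho(x^0+ty),\qquad u_t=\sum_y\mu_y\,u(x^0+ty).
\]
The map $A$ is affine and the weights sum to one. So Lemma~\ref{lem:knapsack} gives
\[
A(\rho_t,u_t)=\sum_y\mu_y\,R(x^0+ty)^{\mathsf T}R(x^0+ty)\succeq-Ct^{D+1}\I.
\]

We now repair this small infeasibility. Let $(\bar\rho,\bar u)$ be the average of $(\rho(x),u(x))$ over the ball. Then $A(\bar\rho,\bar u)\succeq0$. Its kernel is annihilated by $A(\rho(x),u(x))$ for every $x$ in the ball, and hence by $A(\rho_t,u_t)$. On the orthogonal complement of that kernel, $A(\bar\rho,\bar u)$ is positive definite. Therefore
\[
A(\rho_t,u_t)+\eta\,A(\bar\rho,\bar u)\succeq0\qquad\text{for }\eta=C't^{D+1},
\]
with a suitable constant $C'$. In other words, $(\rho_t+\eta\bar\rho)/(1+\eta)\in\cC$.

It remains to evaluate the objective. By Lemma~\ref{lem:subspace},
\[
\tr(Q_t\rho_t)=\norm{b_t}^2\,t^{2m}\sum_y\mu_y\,p(y_K)^2\,\norm{\psi(x^0+ty)}^{-2}.
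\]
Taylor expand the last factor in $t$. Its term of order $j$, multiplied by one factor $p(y_K)$, is a polynomial in $y$ of degree at most $m+j$. By Lemma~\ref{lem:knapsack}, the terms with $j\le D-2m$ contribute nothing. So $\tr(Q_t\rho_t)=O(t^{D+1})$. Since $\tr(Q_t\bar\rho)\le1$, we conclude that
\[
E_\cC(\U_t)\le Ct^{D+1},\qquad\text{while}\qquad E(\U_t)\ge ct^{2m}.
\]
Letting $t\to0$ gives $\gamma(\cC)\ge(D+1)/(2m)=\frac K2-\frac{K-1}{2m}$.
\end{proof}

For $r=1$, $n_1=n_2=n$ and $m=2$, we have $D=n$. The last display then gives $E_\cC(\U_t)\le Ct^{n-3}E(\U_t)$, which proves Corollary~\ref{cor:sep}.

\begin{remark}
Theorems~\ref{thm:upper}, \ref{thm:levels} and~\ref{thm:sdp} also hold for product states on $V_1\otimes\dots\otimes V_q\otimes W$, with $n_1=\prod_j\dim V_j$, $n_2=\dim W$ and $K=1+\sum_j(\dim V_j-1)$. For the lower bounds one assumes $K\ge3$ and $n_2\ge m^{K-1}$. In Section~\ref{sec:upper}, take $Y=\prod_j\mathbb P(V_j)$ and $\cS=\mathcal O(-1,\dots,-1)$, for which Fact~\ref{fact:bott} follows from the K\"unneth formula. In Lemma~\ref{lem:subspace}, split $x$ into groups $x^{(j)}$ of size $\dim V_j-1$, and use $\psi(x)=\bigotimes_j(1,x^{(j)})\otimes(w(x))_{w\in\cW}$ with $\cW$ as in case (A). The minors are then taken in the flattening that separates $W$ from the other factors. The proofs are otherwise unchanged.
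\end{remark}

\end{document}
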